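# Legendre Functions and Closed Formulas for Bregman Projections

Claude

*Autonomous unpublished manuscript*

Each step of Bregman's method for linear equations is a Bregman projection onto a hyperplane. For the energy there is a formula; for the usual entropies one iterates. We determine how far the formula can be extended, in dimension $J\ge 3$ and for formulas valid on an open set of points and hyperplanes. If the projection with respect to a Legendre function can be expressed through algebraic operations and solutions of linear differential equations, then the gradient of the function is algebraic on the corresponding region. For separable functions with algebraic gradient, we compute the degree of the projection and show that its Galois group is the full symmetric group. Consequently, for $J\ge5$, the function $\sum_j\varphi(x_j)$ admits a formula in radicals, exponentials and quadratures, with finitely many cases, exactly when $\varphi^*$ is a polynomial spline of degree at most five. In these dimensions no separable Legendre function on the orthant admits such a formula. Separability is essential: we construct a Bregman/Legendre function on the open orthant whose projections, computed in the dual variable, require only a sort and a cubic equation.

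*Keywords:* Bregman projection, Bregman/Legendre function, closed formula, differential field, entropy, Galois group, Legendre function.

*Mathematics Subject Classification:* Primary 90C25; Secondary 12F10, 12H05, 52A41, 65K05.

## 1. Introduction

Bregman's method [5] solves a system of linear equations by projecting onto one hyperplane at a time, with distance measured by a convex function $f$. Bauschke and Borwein [3] showed that *Legendre* functions are the natural choice, because their projections stay in the interior of $\operatorname{dom} f$. Constraints such as positivity are thereby enforced automatically. By Remark 6.13 of [3], projecting $y$ onto $\{x:\langle a,x\rangle=b\}$ amounts to the following problem:

$$\text{Given } u=\nabla f(y),\ a \text{ and } b,\quad\text{find } \mu\in\mathbb R \text{ with }\ \langle a,\nabla f^*(u+\mu a)\rangle=b. \tag{1}$$

That remark also asserts, without proof, that (1) has an explicit solution only for the energy $\frac12\|\cdot\|^2$. Some exact solutions are known. They concern special hyperplanes (Example 6.15 in [3]) or piecewise quadratic conjugates, for which Lorenz, Schöpfer and Wenger [15] solve (1) by sorting. In general one uses bisection or Newton's method; see Gower, Lorenz and Winkler [9].

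The impossibility results known to us concern particular objectives or particular equations. Bajaj [2] applied Galois theory to geometric optimization. Kubjas, Kuznetsova and Sodomaco [14] computed algebraic degrees of $p$-norm problems. Duff [6] studied Galois groups of likelihood equations, which are close relatives of (1) for Burg's entropy. Esterov and Gusev [7] treated solvability of general sparse systems. Equations involving exponentials can be handled by the theorems of Rosenlicht [18] and Ax [1]. None of these results applies to an unspecified Legendre function, which need not be algebraic, elementary, or even twice differentiable.

*Our aim is to decide which Legendre functions allow (1) to be solved in closed form, and whether this is compatible with enforcing positivity.*

Section 2 defines closed formulas. They must hold on an open set of data $(u,a,b)$, and they may contain arbitrary meromorphic functions of $u$ and $a$.

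Section 3 treats all Legendre functions, separable or not. If $\nabla f^*$ has transcendence degree $\tau\ge1$, then every formula for $\mu$ must solve a *nonlinear* differential equation of order at least $\tau$ (Theorem 3.5). For the Boltzmann/Shannon and Fermi/Dirac entropies, $\tau$ equals the dimension. Hence no combination of algebraic, elementary, hypergeometric, elliptic and Lambert $W$ functions solves (1) for them.

Section 4 treats separable functions with algebraic gradient. We compute the degree $d$ of $\mu$ and prove that its Galois group is $S_d$. This gives a verifiable necessary and sufficient condition for a closed formula (Corollary 4.4).

Section 5 applies these results to the functions in Table 2 of [3] and to Hermitian matrices. In dimension at least five, that table contains exactly three exceptions to the assertion above: $\frac1p\|\cdot\|_p^p$ for $p=\frac32,\frac43,\frac54$.

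The main results are in Section 6. A separable Legendre function whose projections have a closed formula with finitely many cases can constrain at most four coordinates (Theorem 6.1). In contrast, a non-separable Bregman/Legendre function can have such a formula and keep all coordinates positive (Theorem 6.2).

Our standing assumption is that

$$f \text{ is a Legendre function on } E=\mathbb R^J,\quad\text{and}\quad J\ge3 .$$

Notation from Convex Analysis follows [3] and [17]. The inner product is extended *bilinearly* to $\mathbb C^J$, and "trdeg" means transcendence degree.

## 2. Tools

### 2.1. The multiplier

Let $\mathcal D$ be the open set of *data* $\omega=(u,a,b)$ such that $u\in\operatorname{int}(\operatorname{dom}f^*)$, $a\neq0$, and the hyperplane $\langle a,\cdot\rangle=b$ meets $\operatorname{int}(\operatorname{dom}f)$.

**Fact 2.1.** (Theorem 26.5 in [17]; Corollary 6.12 in [3]) *The conjugate $f^*$ is Legendre, and $\nabla f^*$ is a homeomorphism from $\operatorname{int}(\operatorname{dom}f^*)$ onto $\operatorname{int}(\operatorname{dom}f)$ with inverse $\nabla f$. For every $\omega\in\mathcal D$, equation (1) has a unique solution $\mu$, and the Bregman projection is*
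$$z=\nabla f^*(s),\qquad\text{where } s=u+\mu a .$$

We regard $\mu,s,z$ as functions of $\omega$. The map $(s,a,t)\mapsto(s-ta,a,\langle a,\nabla f^*(s)\rangle)$ is a continuous bijection from an open set onto $\mathcal D$. By invariance of domain, $(s,a,\mu)$ are topological coordinates on $\mathcal D$.

Call $\omega$ *regular* if $f^*$ is real-analytic near $s$ and $\nabla^2f^*(s)$ is positive definite. Near a regular point, $\mu$ is analytic. The next result shows that we lose nothing by studying formulas at regular points.

**Proposition 2.2.** *Suppose $\mu$ is real-analytic on a connected open set $O\subseteq\mathcal D$. Then $\partial_b\mu\not\equiv0$, the regular points are dense in $O$, and*
$$z_j\,\partial_b\mu=\mu\,\partial_{u_j}\mu-\partial_{a_j}\mu\quad\text{on } O,\qquad\forall j. \tag{2}$$

**Proof.** Differentiating $\mu(s-ta,a,\langle a,\nabla f^*(s)\rangle)=t$ with respect to $a_j$ gives (2). Since $\mu$ increases strictly with $b$, we have $\partial_b\mu\ne0$ on a dense open set. There $z$ is analytic by (2), and $(s,a,\mu)$ are analytic coordinates. Hence $\nabla f^*$ is analytic near $s$. Being injective, it has nonzero Jacobian on a dense set. □

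### 2.2. Closed formulas

Fix a regular point and a small complex polydisc $\Delta$ around it. Here "small" means that $(s,a,\mu)$ are holomorphic coordinates on $\Delta$, that $H=\nabla^2f^*(s)$ is holomorphic and invertible there, and that $\langle a,Ha\rangle$ has no zero.

A *differential field* is a field of meromorphic functions on $\Delta$ that contains $\mathbb C(\omega)$ and is closed under all partial derivatives. Let $B$ consist of all meromorphic functions independent of $b$, and put $K_0=B(b)$.

**Definition 2.3.** A *tower* is a chain of differential fields $K_0\subseteq K_1\subseteq\dots\subseteq K_N$ with $\mu\in K_N$. The *order* of a step $K\subseteq L$ is $\operatorname{trdeg}_KL$. The step is *linear* if $L$ is generated over $K$ by the entries of an invertible matrix $\Theta$ such that $(\partial\Theta)\Theta^{-1}$ has entries in $K$ for every partial derivative $\partial$.

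**Definition 2.4.** (compare Khovanskii's $k$-quadratures [13]) Suppose $k\ge4$.

(i) $f$ is *$k$-solvable* at a regular point if, on some small $\Delta$, there is a tower in which every step has the form $K\subseteq K(\theta)$ and satisfies one of the following:

- **S1.** All partial derivatives $\partial\theta$ lie in $K$.
- **S2.** $\theta\ne0$, and all quotients $\partial\theta/\theta$ lie in $K$.
- **S3.** $\theta$ is algebraic over $K$ of degree at most $k$.

(ii) $f$ is *$k$-explicit* if there are finitely many connected open subsets of $\mathcal D$, with dense union, such that $\mu$ is real-analytic on each of them and $f$ is $k$-solvable at some regular point of each.

**Remarks 2.5.**

- S1 covers logarithms and quadratures, while S2 covers exponentials and radicals. Thus $k=4$ gives the classical meaning of "closed form". Larger $k$ adds a solver for polynomial equations of degree $k$.
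- S1 and S2 are linear steps: take $\Theta=\left(\begin{smallmatrix}1&\theta\\0&1\end{smallmatrix}\right)$ and $\Theta=(\theta)$. Algebraic steps have order $0$.
- Suppose $h\in K$ and $\psi$ is a function of one variable. If $\psi$ solves a linear differential equation with rational coefficients, then, away from singularities, $\psi(h)$ is reached by a linear step. If $\psi$ solves an algebraic differential equation of order $r$, then $\psi(h)$ is reached by a step of order at most $r$. Elliptic functions and Lambert's $W$ have $r=1$.
- If $\mu$ is algebraic over a differential field $K$, then $K(\mu)$ is a differential field. By (2), it contains every $z_j$.
- A formula for $z$ yields one for $\mu$. Indeed, the differentiation that gave (2) also gives $\mu\,\partial_{u_j}z=\partial_{a_j}z+z_j\partial_bz$, and $\partial_uz$ has rank $J-1>0$.

### 2.3. Algebraic functions

**Fact 2.6.** (Chapter IX of Bochner and Martin [4]) *A holomorphic function on a polydisc that is algebraic in each variable, for all fixed values of the others, is algebraic.*

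**Fact 2.7.** (Harris [12]) *A dominant morphism $X\to X'$ of irreducible complex varieties of equal dimension is a finite covering over a Zariski open set. Its monodromy group is the Galois group of the normal closure of $\mathbb C(X)/\mathbb C(X')$.*

**Fact 2.8.** (Verdier [21]) *A nonconstant regular function on a smooth irreducible complex variety is a submersion and a locally trivial topological fibration over the complement of a finite subset of $\mathbb C$.*

## 3. Transcendental gradients

**Definition 3.1.** At the fixed regular point, let $\tau\in\{0,\dots,J\}$ be the transcendence degree of the components of $\nabla f^*(s)$ over $\mathbb C(s)$. Equivalently, the Zariski closure of the local graph of $\nabla f^*$ has dimension $J+\tau$.

Since $\mathbb C(\omega,\mu,z)=\mathbb C(s,z,a,\mu)$, this field has transcendence degree $\tau$ over $\mathbb C(\omega)$. In particular, $\mu$ is algebraic over $\mathbb C(\omega)$ if $\tau=0$.

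### 3.1. Manifolds with algebraic sections

For $w=(s,x,c)\in\mathbb C^J\times\mathbb C^J\times\mathbb C^e$, where $e\ge0$, and for complex data $\omega$ with $a\neq0$, put
$$Q(w)=\langle s,x\rangle,\qquad Q_w=Q(\cdot-w),\qquad A_\omega=\{w: s\in u+\mathbb Ca,\ \langle a,x\rangle=b\}.$$
The affine space $A_\omega$ has codimension $J$. If $w\in A_\omega$, then $Q_w$ vanishes on $A_\omega$.

Solving (1) means intersecting the graph of $\nabla f^*$ with $A_\omega$. We shall see that a formula embeds this graph in a larger manifold whose sections by the spaces $A_\omega$ are algebraic. The next result says that such a manifold is itself algebraic. The counting of vanishing conditions goes back to Siegel [20], and the use of two crossing families is borrowed from the theory of doubly ruled surfaces [11].

**Proposition 3.2.** *Suppose $U\subseteq\mathbb C^{2J+1}$ and $V\subseteq\mathbb C^\rho$ are open balls around $\omega_0=(u_0,a_0,b_0)$ and $T_0$. Suppose $\Phi:U\times V\to\mathbb C^{2J+e}$ is holomorphic of constant rank $n$ and satisfies:*

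(i) *$\Phi(\omega,T)\in A_\omega$ for all $(\omega,T)$.*

(ii) *At $(\omega_0,T_0)$, the $s$-component of $\partial_T\Phi$ is nonzero and*
$$\operatorname{range}d\Phi=\{(\sigma,H\sigma,0):\sigma\in\mathbb C^J\}+\operatorname{range}\partial_T\Phi,$$
*where $H$ is symmetric and invertible with $\langle a_0,Ha_0\rangle\neq0$.*

(iii) *There is an integer $\delta\ge1$ with this property. For every polynomial $P$ of degree at most $\nu$, every $\omega\in U$ and every complex line $\ell$, the function $P\circ\Phi(\omega,\cdot)$ on $\ell\cap V$ either vanishes identically or has at most $\delta\nu$ zeros, counted with multiplicity.*

*Then the Zariski closure of $\Phi(U\times V)$ has dimension $n$.*

**Proof.** Shrinking $U$ and $V$ does not change the closure. So we assume that $M=\Phi(U\times V)$ is a connected submanifold of dimension $n$. Put $w_0=\Phi(\omega_0,T_0)$ and write $s_0=u_0+t_0a_0$.

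*Step 1: $\Phi$ parametrizes the sections.*
Since $\langle a_0,Ha_0\rangle\ne0$, the space $\{(\sigma,H\sigma,0)\}$ is complementary to the direction of $A_{\omega_0}$. Hence $M$ is transversal to $A_{\omega_0}$ at $w_0$, and $\partial_T\Phi$ has rank $n-J$ at $(\omega_0,T_0)$.

Near $(\omega_0,w_0)$, the set $\{(\omega,w):w\in M\cap A_\omega\}$ is therefore a manifold of dimension $(2J+1)+(n-J)$. The map $(\omega,T)\mapsto(\omega,\Phi(\omega,T))$ is a submersion into it at $(\omega_0,T_0)$. So there are neighbourhoods $U'$ of $\omega_0$ and $M'$ of $w_0$ with
$$M'\cap A_\omega\subseteq\Phi(\omega,V),\qquad\forall\omega\in U'. \tag{3}$$
We may assume that all these intersections are transversal. The form $Q$ has rank $J$ on $\{(\sigma,H\sigma,0)\}$, so we may also assume that it has rank at least $3$ on $T_wM$ for every $w\in M'$. In particular, $Q_w|_M$ vanishes to order exactly $2$ at such a point $w$.

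*Step 2: a second point.*
By (i) and (ii), some direction in $V$ is mapped to a vector $(a_0,\xi,\eta)$ with $\langle a_0,\xi\rangle=0$. This vector is not $Q$-orthogonal to $(a_0,Ha_0,0)$. Moving $T$ slightly in that direction gives a point $w_1\in M'\cap A_{\omega_0}$ such that

- $s_1-s_0=\varepsilon a_0$ with $\varepsilon\ne0$;
- the differential of $Q_{w_0}|_M$ at $w_1$ is nonzero;
- $T_{w_1}M$ contains a $Q$-null vector with $s$-component $a_0$.

There are neighbourhoods $M_0$ of $w_0$ and $M_1$ of $w_1$ in $M'$ such that any $w\in M_0$ and $w'\in M_1$ with $Q_w(w')=0$ lie in a common $A_\omega$ with $\omega\in U'$. Indeed, take $a=(s'-s)/\varepsilon$, $u=s-t_0a$ and $b=\langle a,x\rangle$.

*Step 3: flat polynomials.*
Fix $\nu\ge1$. Call a polynomial $P$ of degree at most $\nu$ *flat at* $w\in M_0$ if its germ on $M$ lies in $(Q_w)+\mathfrak m_w^{\delta\nu+1}$, where $\mathfrak m_w$ is the maximal ideal. Since $Q_w$ has order $2$, flatness imposes at most
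$$\binom{\delta\nu+n}{n}-\binom{\delta\nu+n-2}{n}=O(\nu^{n-1})$$
linear conditions on $P$.

*Claim:* If $P$ is flat at $w$, then $P(w')=0$ for every $w'\in M_1$ with $Q_w(w')=0$.

By Step 2 and (3), we can write $w=\Phi(\omega,T)$ and $w'=\Phi(\omega,T')$. Since $Q_w\circ\Phi(\omega,\cdot)\equiv0$, the function $P\circ\Phi(\omega,\cdot)$ vanishes at $T$ to order greater than $\delta\nu$. By (iii), it vanishes on the line through $T$ and $T'$. This proves the claim.

*Step 4: a crossing disc.*
The null cone of $Q$ in $T_{w_1}M$ is an irreducible quadric, because the rank is at least $3$. Every nonempty open part of it therefore spans $T_{w_1}M$. So there is a null vector, with $s$-component $\sigma$ as close to $a_0$ as we wish, on which $dQ_{w_0}\ne0$. This vector is tangent to $M\cap A_{\omega_1}$, where
$$\omega_1=\big(s_1-(t_0+\varepsilon)\sigma,\ \sigma,\ \langle\sigma,x_1\rangle\big)\in U' .$$
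By (3), there are $T_1,T_2\in V$ with $\Phi(\omega_1,T_1)=w_1$ and $Q_{w_0}(\Phi(\omega_1,T_2))\ne0$. Put
$$\kappa(\zeta)=\Phi(\omega_1,T_1+\zeta(T_2-T_1))$$
on a closed disc around $0$ so small that $\kappa$ takes its values in $M_1$. Then $Q_{w_0}\circ\kappa$ has an isolated zero at $0$. By Hurwitz's theorem, $Q_w\circ\kappa$ has an isolated zero in the open disc for every $w\in M_0$ near $w_0$.

Choose such points $w^1,\dots,w^{\delta\nu+1}$, with corresponding zeros $\zeta_i$, one after another. Each time, take $w^i$ outside the nowhere dense zero sets of $Q_{\kappa(\zeta_l)}$ for $l<i$. Then the $\zeta_i$ are distinct.

*Step 5: counting.*
Suppose $P$ is flat at every $w^i$. Replace $(\omega_1,T_1)$ by any nearby point, keeping the direction $T_2-T_1$, and call the new disc $\kappa'$. By Hurwitz's theorem, $Q_{w^i}\circ\kappa'$ has a zero near $\zeta_i$. By the claim, $P\circ\kappa'$ has $\delta\nu+1$ distinct zeros, so it vanishes identically. Thus $P\circ\Phi$ vanishes near $(\omega_1,T_1)$, and hence $P|_M=0$.

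Consequently, the polynomials of degree at most $\nu$ restrict to a space of dimension $O(\nu^n)$ on $M$. This is the Hilbert function of the Zariski closure, whose dimension is therefore $n$. □

### 3.2. Special functions do not help

**Theorem 3.3.** *Suppose $K\subseteq L$ are differential fields and $\mu$ is transcendental over $K$. If the step $K\subseteq L$ has order less than $\tau$, or is linear, then $\mu$ is transcendental over $L$.*

**Proof.** Assume to the contrary that $\mu$ is algebraic over $L$. Then so are the $z_j$. In the first case, let $\mathcal F=\{\mu,z_1,\dots,z_J\}$ and choose from $\mathcal F$ a transcendence basis $\theta=(\theta_1,\dots,\theta_\rho)$ of $K(\mathcal F)$ over $K$; thus $\rho<\tau$. In the linear case, add the entries of $\Theta$ to $\mathcal F$ and choose $\theta$ among these entries. In both cases $\rho\ge1$.

*Step 1: replacing $\theta$ by a free variable $T$.*
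Each $h\in\mathcal F$ satisfies $R_h(\theta,h)=0$ for some $R_h\in K[T,Y]$ with $\partial_YR_h(\theta,h)\ne0$. Choose a generic $\omega_0\in\Delta$ and put $T_0=\theta(\omega_0)$. The implicit function theorem gives holomorphic functions $\tilde h(\omega,T)$ on a product $U\times V$ of balls around $(\omega_0,T_0)$, with
$$R_h(T,\tilde h)=0,\qquad\tilde h(\omega,\theta(\omega))=h(\omega).$$
We may assume that the coefficients of the $R_h$ are holomorphic on $U$, and that their leading coefficients in $Y$ have no zero on $U\times V$. In the linear case, we also assume that $\Theta$ is holomorphic and invertible on $U$.

Let $\mathcal R$ be the ring of holomorphic functions on $U\times V$ that are algebraic over $K(T)$. It is closed under partial derivatives, because $K$ is. Moreover,
$$\text{an element of } \mathcal R \text{ that vanishes on the graph of } \theta \text{ is zero.} \tag{4}$$
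Indeed, a nonzero element satisfies an equation over $K[T]$ with nonzero constant term $R_0(T)$. Vanishing on the graph would give $R_0(\theta)=0$.

*Step 2: applying Proposition 3.2.*
Define
$$\Phi=(u+\tilde\mu a,\ \tilde z,\ c),$$
where $c$ is absent in the first case and $c=\Theta^{-1}\tilde\Theta-I$ in the linear case. The matrices
$$\Theta\,\partial c=\partial\tilde\Theta-(\partial\Theta)\Theta^{-1}\tilde\Theta$$
have entries in $\mathcal R$. So $d\Phi$ has everywhere the same rank as a matrix over $\mathcal R$. Let $n$ be its largest rank on the graph of $\theta$. By (4), applied to minors, the rank nowhere exceeds $n$.

Next, $\partial_T\tilde\mu$ does not vanish identically on the graph. Otherwise (4) would give $\tilde\mu=\mu$, so that $R_\mu(T,\mu)=0$ for all $T$, and $\mu$ would be algebraic over $K$. After moving $\omega_0$ and shrinking the balls, $\Phi$ thus has constant rank $n$ and $\partial_T\tilde\mu(\omega_0,T_0)\ne0$.

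Hypothesis (i) follows from (4), applied to $\langle a,\tilde z\rangle-b$. On the graph of $\theta$ we have $\Phi=(s,\nabla f^*(s),0)$. This gives (ii) and the bound $n\le J+\rho$.

For (iii), fix $\omega$ and a line $T(\zeta)$. The curve $\zeta\mapsto(\zeta,(\tilde h)_{h\in\mathcal F})$ lies in a one-dimensional irreducible component of the algebraic set defined by $R_h(T(\zeta),Y_h)=0$, $h\in\mathcal F$. By Bézout's inequality, this component has degree at most $\delta=\prod_h\deg R_h$. For fixed $\omega$, the map $\Phi$ is affine in the $\tilde h$. Bézout's theorem now gives (iii).

Hence the Zariski closure of $M=\Phi(U\times V)$ has dimension $n$.

*Step 3: the contradiction.*
In the first case, $M$ contains an open part of the graph of $\nabla f^*$. Thus $J+\tau\le n\le J+\rho$, which contradicts $\rho<\tau$.

In the linear case, the $T_i$ are entries of $\tilde\Theta$, so $\partial_Tc$ is injective. Also, $c$ vanishes on the graph of $\theta$. Hence $n=J+\rho$, and $s$ together with $\rho$ suitable entries $c'$ of $c$ are local coordinates on $M$. Because the closure of $M$ has dimension $n$, the component $x$ is a holomorphic algebraic function of $(s,c')$.

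It remains algebraic when we set $c'=0$. To see this, treat one variable at a time, first dividing each defining polynomial by the highest power of that variable which divides it. But $x(s,0)=\nabla f^*(s)$. So $\tau=0$, and $\mu$ is algebraic over $\mathbb C(\omega)\subseteq K$, a contradiction. □

**Proposition 3.4.** *If $\mu$ is algebraic over $K_0$, then $\tau=0$.*

**Proof.** The field $B(b,\mu,z)$ has transcendence degree $1$ over $B$. Since $\partial_b\mu\ne0$, the function $\mu$ is transcendental over $B$. Hence each $z_j$ is algebraic over $B(\mu)$. In the coordinates $(u,a,t)$, where $t=\mu$, this reads
$$R_j\big(u,a;\ t,\ \partial_jf^*(u+ta)\big)=0,$$
with $R_j$ polynomial in its last two arguments.

Normalize one coefficient of each $R_j$ to be $1$, and choose $(u_0,a_0)$ at which all coefficients are holomorphic. Then $\nabla f^*$ is algebraic along every line close to $u_0+\mathbb Ca_0$. Apply Fact 2.6 in a basis of $\mathbb C^J$ consisting of vectors close to $a_0$. □

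**Theorem 3.5.** *Suppose $\tau\ge1$. Then every tower contains a step that is not linear and has order at least $\tau$. In particular, if $f$ is $k$-solvable at a regular point for some $k$, then $\nabla f^*$ is algebraic near the corresponding point $s$.*

**Proof.** Let $i$ be the least index such that $\mu$ is algebraic over $K_i$. By Proposition 3.4, $i\ge1$. Apply Theorem 3.3 to $K_{i-1}\subseteq K_i$. The last assertion follows because steps of types S1–S3 are linear or have order $0$. □

**Remark 3.6.** Locating the first step at which a function becomes algebraic is the standard scheme in irreducibility proofs for differential equations; compare Nishioka [16] and Freitag [8]. There the equation is given. Here no differential equation for $f^*$ is assumed, and Proposition 3.2 takes its place.

## 4. Algebraic gradients

In this section, $f(x)=\sum_j\varphi_j(x_j)$ is separable, and $g_j$ is the germ of $(\varphi_j^*)'$ determined by the fixed regular point. Then $\tau$ is the number of transcendental $g_j$. Except in Corollary 4.4, we assume that all $g_j$ are algebraic.

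Let $\Gamma_j\subseteq\mathbb C^2$ be the irreducible curve, with coordinates $w_j=(s_j,x_j)$, that contains the graph of $g_j$. We use three invariants:

- $n_j$ is the number of branches of $g_j$.
- $m_j$ is the number of poles of $x_j$ at which $s_j$ is finite, counted with multiplicity on the compact Riemann surface of $\Gamma_j$.
- $r_{j1},\dots,r_{jn_j}$ are the exponents at infinity: the $i$th branch is asymptotic to a nonzero multiple of $s^{r_{ji}}$.

Let $Y_j\subseteq\Gamma_j$ consist of the smooth points where the slope $\gamma_j=dx_j/ds_j$ is finite and nonzero. Put $Y=\prod_jY_j$, and consider
$$\pi:\ X=Y\times\mathbb C^J\times\mathbb C\to\mathbb C^{2J+1}:\ (w,a,t)\mapsto(s-ta,\,a,\,\langle a,x\rangle).$$
Then $\mathbb C(X)\cong\mathbb C(\omega,\mu,z)=\mathbb C(\omega,\mu)$. So the degree $d$ of $\mu$ over $\mathbb C(\omega)$ is the degree of $\pi$, and $t$ separates the points of a generic fibre.

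### 4.1. The degree

Let $\mathbb F$ be an algebraic closure of $\mathbb C(u,a)$. Let $\mathcal C$ be the smooth completion of the curve
$$\{(w,t):w\in Y,\ s=u+ta\}$$
over $\mathbb F$; we do not assume that it is connected. The function $G=\langle a,x\rangle$ has degree $d$ on $\mathcal C$.

At a point of $\mathcal C$ where $t$ is finite, at most one of the values $s_j=u_j+ta_j$ lies in $\mathbb C$. Call such an index *exceptional*. For every other index we have $w_j\in Y_j$, because the points omitted from $Y_j$ are defined over $\mathbb C$.

**Proposition 4.1.**
$$d=\sum_jm_j\prod_{i\ne j}n_i\ +\sum_{i_1,\dots,i_J}\max\{0,r_{1i_1},\dots,r_{Ji_J}\}. \tag{5}$$
*Moreover, every finite value of $G$ at a point with $t=\infty$ is a $\mathbb C$-linear combination of $a_1,\dots,a_J$.*

**Proof.** We count the poles of $G$. A pole with finite $t$ has an exceptional index $j$. There the other curves are unramified over the $t$-line and the other $x_i$ are finite. So each of the $m_j$ poles of $x_j$ occurs $\prod_{i\ne j}n_i$ times. This gives the first sum.

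The branches of $\mathcal C$ at $t=\infty$ correspond to $J$-tuples of branches $g_j(s)\sim c_js^{r_j}$. Put $r=\max_jr_j$. If $r>0$, the coefficient of $t^r$ in $G$ is $\sum_{r_j=r}c_ja_j^{1+r}$. It is nonzero because the $a_j$ are algebraically independent. If $r\le0$, then $G$ tends to $\sum_{r_j=0}c_ja_j$. Summing over all branches completes the proof. □

### 4.2. The Galois group

We follow Harris's scheme [12] of proving double transitivity and then finding a transposition. The first part needs a version, for varieties, of the Ehrenfeucht–Pełczyński theorem on sums of polynomials in separate variables (see [19]).

**Proposition 4.2.** *Suppose $h_1,\dots,h_J$ are nonconstant regular functions on smooth irreducible varieties $W_1,\dots,W_J$, where $J\ge3$. Then $Z=\{\sum_jh_j=0\}\subseteq\prod_jW_j$ is irreducible.*

**Proof.** Choose a finite set $\Sigma$ that serves in Fact 2.8 for all $h_j$. Let $Z^\circ$ be the part of $Z$ where no $h_j$ lies in $\Sigma$. The rest of $Z$ has codimension at least $2$ in $\prod_jW_j$, so $Z^\circ$ is dense in the hypersurface $Z$. As $Z^\circ$ is smooth, it suffices to prove that it is connected.

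Now $Z^\circ$ is a fibration over the connected set $S=\{\eta\in(\mathbb C\setminus\Sigma)^J:\sum_j\eta_j=0\}$. The group $\pi_1(\mathbb C\setminus\Sigma)$ acts transitively on the components of a fibre of $h_j$, since $h_j^{-1}(\mathbb C\setminus\Sigma)$ is connected. So it is enough to show that $\pi_1(S)\to\pi_1(\mathbb C\setminus\Sigma)^J$ is onto.

Because $J\ge3$, there is a base point with $\eta_i+\eta_j\notin\Sigma+\Sigma$ for all $i\ne j$. Move $\eta_i$ while keeping $\lambda=\eta_i+\eta_j$ and the other coordinates fixed. Then $\eta_i$ has to avoid the two *disjoint* sets $\Sigma$ and $\lambda-\Sigma$. Standard loops around the points of $\Sigma$ generate the $i$th factor and are trivial in all other factors. □

**Theorem 4.3.** *Suppose $f$ is separable and all $g_j$ are algebraic. Then $\mu$ has degree $d$ over $K_0$, and the Galois group of its minimal polynomial over $K_0$ is $S_d$.*

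**Proof.** Assume $d\ge2$. By (5), not all $g_j$ are affine.

*Step 1: the group over $\mathbb C(\omega)$ is doubly transitive.*
Two points $(w,a,t)$ and $(w',a,t')$ of $X$ with $t\ne t'$ have the same image exactly when
$$a=\frac{s'-s}{t'-t}\qquad\text{and}\qquad\sum_j(s_j'-s_j)(x_j'-x_j)=0 .$$
By Proposition 4.2 with $W_j=Y_j\times Y_j$, these pairs form an irreducible variety. Apply Fact 2.7.

*Step 2: a simple critical point of $G$.*
Take $w$ generic in $Y$, then $a$ generic on the quadric $\sum_j\gamma_ja_j^2=0$, and then $t$ transcendental. Thus $\mathbb C(w,a,t)$ has transcendence degree $2J$. The quadric has rank $J\ge3$, so it is irreducible and lies in no hyperplane. Consequently,
$$a_i/a_j\ \text{ is transcendental over } \mathbb C(w),\qquad\forall i\ne j. \tag{6}$$

Put $u=s-ta$. On the curve determined by $(u,a)$, our point satisfies
$$\frac{dG}{dt}=\sum_j\gamma_ja_j^2=0,\qquad\frac{d^2G}{dt^2}=\sum_j\frac{d\gamma_j}{ds_j}a_j^3 .$$
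The last cubic form is nonzero and has no mixed terms, so the quadric does not divide it. Hence $d^2G/dt^2\ne0$.

It follows that $(w,t)$ is algebraic over $\mathbb C(u,a)$, so the $2J$ coordinates of $(u,a)$ are algebraically independent. We may thus regard $(w,t)$ as a point $P$ of $\mathcal C$ at which $G$ has ramification index $2$. Put $v=G(P)\in\mathbb F$.

*Step 3: $P$ is the only critical point with value $v$.*
The derivations $\partial_{u_j}$ and $\partial_{a_j}$ extend to $\mathbb F$. Suppose $P'=(w',t')$ is a critical point with value $v$ and finite $t'$, and write $\gamma_j'=\gamma_j(w_j')$. We claim that every non-exceptional index $j$ satisfies
$$\partial_{u_j}v=a_j\gamma_j',\qquad\partial_{a_j}v=x_j'+t'a_j\gamma_j'. \tag{7}$$
To see this, differentiate $v=\sum_ia_ix_i'$, using $\partial x_i'=\gamma_i'\,\partial(u_i+t'a_i)$ for non-exceptional $i$. If no index is exceptional, then $\partial t'$ has the coefficient $\sum_i\gamma_i'a_i^2=0$. If $l$ is exceptional, then $s_l'$ and $x_l'$ are constants, and $t'=(s_l'-u_l)/a_l$ does not involve $u_j$ or $a_j$. This proves (7).

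Applied to $P$ itself, (7) gives $\partial_{u_j}v\ne0$. By Proposition 4.1, $v$ is therefore not attained at $t=\infty$. Comparing (7) at $P$ and at $P'$ gives $\gamma_j'=\gamma_j$ and
$$x_j'-x_j=-\gamma_j(s_j'-s_j) \tag{8}$$
for all non-exceptional $j$. There are at least two such indices.

The line (8) is different from $\Gamma_j$, whose slope at $w_j$ is $\gamma_j\ne0$. Hence $w_j'$ is algebraic over $\mathbb C(w)$. If $t'\ne t$, then $a_i/a_j=(s_i'-s_i)/(s_j'-s_j)$ for two non-exceptional indices, contradicting (6). So $t'=t$ and $s'=s$. Then no index is exceptional, and (8) gives $P'=P$.

*Step 4: conclusion.*
By Steps 2 and 3, the inertia group at $b=v$ is generated by a transposition. The Galois group over $\mathbb F(b)$ contains this transposition and is normal in the doubly transitive group of Step 1. It therefore contains all transpositions and equals $S_d$.

Enlarging the algebraically closed field $\mathbb F$ to an algebraic closure of $B$ does not change this group. Hence the group over $B(b)$ is also $S_d$. □

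**Corollary 4.4.** *Suppose $f$ is separable and $k\ge4$. Then $f$ is $k$-solvable at a regular point if and only if all $g_j$ are algebraic there and the number (5) is at most $k$.*

**Proof.** "⇐": One step of type S3 suffices.

"⇒": The $g_j$ are algebraic by Theorem 3.5. Assume $d>k$, so that $d\ge5$. We show that the Galois group contains the alternating group $A_d$ after every step $K\subseteq K(\theta)$.

If $\theta$ is transcendental over $K$, the group does not change. If $\theta$ is algebraic and of type S1, it differs from its normalized trace by a constant, so $\theta\in K$. If it is algebraic and of type S2, a power of $\theta$ is a constant multiple of its norm. The step is then cyclic, and $A_d$ survives because it is perfect. A step of type S3 passes to a subgroup of index at most $k$, while $A_d$ has no proper subgroup of index less than $d$.

So the group over $K_N$ is transitive, contradicting $\mu\in K_N$. □

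**Proposition 4.5.** ("Burg's entropy is the cheapest")

(i) *If $g_j$ is a polynomial, then $d\ge\deg g_j$.*

(ii) *$d$ is at least the number of $g_j$ that are not polynomials.*

(iii) *If no $g_j$ is a polynomial, then $d=J$ exactly when all $g_j$ are Möbius functions.*

**Proof.** Let $e_j=m_j+\sum_i\max\{0,r_{ji}\}\ge1$ be the total number of poles of $x_j$. By (5),
$$d\ge e_j\prod_{i\ne j}n_i,\qquad\forall j. \tag{9}$$
This gives (i).

Let $\alpha$ count the rational non-polynomial $g_j$, and let $\beta$ count those with $n_j\ge2$. If $\alpha\ge1$, the first sum in (5) gives $d\ge\alpha2^\beta\ge\alpha+\beta$. If $\alpha=0<\beta$, then (9) gives $d\ge2^{\beta-1}\ge\beta$. This proves (ii).

When $\alpha+\beta=J\ge3$, these bounds exceed $J$ unless $\beta=0$. In that case $d=\sum_jm_j+\max\{0,r_{11},\dots,r_{J1}\}$, and (iii) follows. □

## 5. Examples

### 5.1. The standard separable functions

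Suppose $f(x)=\sum_j\varphi(x_j)$. Formula (5) and Corollary 4.4 give Table 1, in which $\alpha/\beta$ is in lowest terms. Each row holds at every regular point.

| $\varphi(x)$ | $(n,m,r)$ | $d$ | $4$-solvable exactly when |
|---|---|---|---|
| $\frac1p\lvert x\rvert^p$, $\ p=1+\alpha/\beta$ | $(\alpha,0,\beta/\alpha)$ | $\beta\alpha^{J-1}$ | $p\in\{2,\frac32,\frac43,\frac54\}$, or $p=J=3$ |
| $-\frac1px^p$, $\ 0<p=1-\alpha/\beta<1$ | $(\alpha,\beta,-\beta/\alpha)$ | $J\beta\alpha^{J-1}$ | never |
| $-\sqrt{1-x^2}$ ("Hellinger") | $(2,2,0)$ | $J2^J$ | never |
| $-\ln x$ ("Burg") | $(1,1,-1)$ | $J$ | $J\le4$ |

Table 1.

**Example 5.1.** For the Boltzmann/Shannon and Fermi/Dirac entropies, and for both families of powers with irrational $p$, we have $\tau=J$. So every tower needs a nonlinear step of order at least $J$. For Boltzmann/Shannon this order is attained. Indeed, $z_j=\exp(u_j+\mu a_j)$, so $K_0(\mu,z)$ is a differential field, and its transcendence degree over $K_0$ is at most $J$.

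### 5.2. Non-separable functions

**Example 5.2.** (Hermitian matrices) Suppose $E$ is the space of Hermitian matrices of size $n\ge2$ and $f(X)=\operatorname{tr}(X\ln X-X)$. Then $\nabla f^*(S)=\exp S$.

The entries of $\exp S$ and the functions $e^{\lambda_1(S)},\dots,e^{\lambda_n(S)}$ generate fields over $\mathbb C(S)$ with the same algebraic closure. Near a matrix with simple spectrum, the eigenvalues are part of a system of algebraic local coordinates. Their exponentials are therefore algebraically independent over $\mathbb C(S)$, and $\tau=n$. So every tower needs a nonlinear step of order at least $n$, although spectral decompositions count as steps of order $0$.

**Example 5.3.** ("Lambert") Suppose $f^*(s)=\exp(\frac12\|s\|^2)$, so that $\tau=1$. Normalize $\|a\|=1$ and put $t=\mu+\langle a,u\rangle$ and $c=\|u\|^2-\langle a,u\rangle^2$. Equation (1) becomes $te^{(c+t^2)/2}=b$. Hence
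$$\mu=\operatorname{sign}(b)\sqrt{W(b^2e^{-c})}-\langle a,u\rangle .$$
Thus Theorem 3.5 is also sharp for $\tau=1$.

## 6. Explicit Bregman projections and positivity

A *spline* is a function on $\mathbb R$ that is a polynomial on each of finitely many intervals covering $\mathbb R$. The next theorem assumes no smoothness beyond the Legendre property.

**Theorem 6.1.** *Suppose $\varphi_1,\dots,\varphi_J$ are Legendre on $\mathbb R$, $f(x)=\sum_j\varphi_j(x_j)$, and $k\ge4$.*

(i) *If $f$ is $k$-explicit, then for all but at most $k$ indices $j$, the conjugate $\varphi_j^*$ is a spline of degree at most $k+1$ and $\operatorname{dom}\varphi_j=\mathbb R$.*

(ii) *If $J>k$ and all $\varphi_j$ equal $\varphi$, then*
$$f\text{ is } k\text{-explicit}\quad\Leftrightarrow\quad\varphi^*\text{ is a spline of degree at most } k+1 .$$

*In particular, if $\operatorname{int}(\operatorname{dom}f)$ is the open orthant or a bounded box, then $f$ is not $k$-explicit for any $k$ with $4\le k<J$.*

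**Proof.** (i): Let $O_1,\dots,O_R$ be the sets in Definition 2.4.(ii). Write $g_j=(\varphi_j^*)'$ on $I_j=\operatorname{int}(\operatorname{dom}\varphi_j^*)$.

By Corollary 4.4, $\mu$ satisfies an equation of degree at most $k$ over $\mathbb C(\omega)$ near one point of $O_i$. By analyticity, this equation holds throughout $O_i$. Applying the corollary again, we see that at *every* regular point of $\bigcup_iO_i$, all $g_j$ are algebraic and $d\le k$. These points are dense in $\mathcal D$ by Proposition 2.2.

Call $j$ *tame* if every open subinterval of $I_j$ contains an open interval on which $g_j$ is a polynomial. For each index that is not tame, choose an open interval on which $g_j$ is nowhere a polynomial. Some regular point of $\bigcup_iO_i$ has all the corresponding $s_j$ in these intervals. By Proposition 4.5.(ii), at most $k$ indices are not tame.

Now let $j$ be tame. The set $s_j(O_i)$ is an open interval, and $g_j$ equals a polynomial $P$ on an open part of it. By Proposition 4.5.(i), $\deg P\le k$. By (2), the analytic identity
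$$P(u_j+\mu a_j)\,\partial_b\mu=\mu\,\partial_{u_j}\mu-\partial_{a_j}\mu$$
holds on an open part of $O_i$, hence on all of it. Using (2) again and continuity, we get $g_j=P$ on $s_j(O_i)$.

These finitely many intervals have dense union in $I_j$. So $g_j$ consists of finitely many polynomial pieces and is bounded on bounded sets. Essential smoothness of $\varphi_j^*$ forces $I_j=\mathbb R$. The two outer pieces are strictly increasing polynomials, so $g_j$ is onto and $\operatorname{dom}\varphi_j=\mathbb R$.

(ii): "⇒" follows from (i).

"⇐": The function $\mu$ is semialgebraic. Remove from $\mathcal D$ the data for which some $s_j$ is a knot or a zero of $(\varphi^*)''$. What remains is dense, open and semialgebraic, so it has finitely many components. On each component all points are regular, and (1) is a nontrivial polynomial equation of degree at most $k$. □

One might conclude that closed formulas cannot coexist with positivity constraints in high dimension. The obstruction, however, comes from separability. In the dual variable, we add the conjugate of the positive energy (Example 2.7 in [3]) to the standard logarithmic barrier of a circular cone (see [10]).

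**Theorem 6.2.** *Let $q(u)=(\sum_ju_j)^2-\|u\|^2$ and $C=\{u:\|u\|+\sum_ju_j<0\}$. Let $f$ be the conjugate of*
$$F(u)=\begin{cases}\frac12\sum_j\max\{u_j,0\}^2-\ln q(u),&\text{if } u\in C;\\+\infty,&\text{otherwise.}\end{cases}$$
*Then:*

(i) *$f$ is Bregman/Legendre and permutation-symmetric, and $\operatorname{dom}f=\{x:x_j>0,\ \forall j\}$.*

(ii) *$f$ is $4$-explicit. Given $(u,a,b)\in\mathcal D$, one obtains $\mu$ and $z$ by sorting at most $J$ numbers, performing $O(J)$ further arithmetic operations and comparisons, and solving one equation of degree at most $3$.*

**Proof.** (i): The set $C$ is a nonempty open convex cone that contains no line. The function $q$ is positive on $C$ and vanishes on its boundary. So for $u\in C$ and $a\ne0$, the polynomial $\hat q(t)=q(u+ta)$ has a real root. It is therefore a product of one or two nonconstant real linear factors. Hence $-\ln q$ has positive definite Hessian on $C$.

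Moreover, $F$ is differentiable on $C$ and tends to $+\infty$ at the boundary. Thus $F$ is Legendre, $f$ is Legendre, and $f^*=F$.

If all $x_j>0$, then $\frac12\sum_j\max\{u_j,0\}^2-\langle x,u\rangle$ grows at least linearly in $\|u\|$, whereas $q(u)\le J\|u\|^2$. Hence $f(x)<+\infty$. If some $x_j\le0$, let $u_j\to-\infty$ while the other coordinates of $u$ equal $-1$. Then $u\in C$, $F(u)\to-\infty$, and $\langle x,u\rangle$ is bounded below. Hence $f(x)=+\infty$.

Both $\operatorname{dom}f$ and $\operatorname{dom}f^*$ are thus open. By Theorem 5.6 in [3], a Legendre function with this property is Bregman/Legendre. The symmetry is clear.

(ii): We have
$$\partial_jF(u)=\max\{u_j,0\}+\frac{2\,(u_j-\sum_iu_i)}{q(u)} .$$
With $S=\{j:u_j+\mu a_j>0\}$, equation (1) becomes
$$\Big(\sum_{j\in S}a_ju_j+\mu\sum_{j\in S}a_j^2-b\Big)\,\hat q(\mu)=\hat q'(\mu). \tag{10}$$
The left side of (1) is strictly increasing on the interval $\{t:u+ta\in C\}$. As in [15], sort the breakpoints $-u_j/a_j$ that lie in this interval, and scan them while updating the two sums. This identifies $S$ and the subinterval containing $\mu$. The equation (10) has exactly one root there.

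Finally, $\mu$ is semialgebraic, and all data with $s_1\cdots s_J\ne0$ are regular. These data form a dense open set with finitely many components. So $f$ is $4$-explicit. □

**Remarks 6.3.**

- Suppose finitely many hyperplanes have a common point in the open orthant. Start from any $u_0\in C$, update $u_{n+1}=u_n+\mu a$ by (10), and use each hyperplane infinitely often. By Theorem 8.1.(iii) in [3], the points $y_n=\nabla F(u_n)$ converge to a strictly positive solution. All steps are exact Bregman projections, and neither $f$ nor $\nabla f$ is ever evaluated.
- The hypothesis $J>k$ in Theorem 6.1.(ii) is sharp, since Burg's entropy is $k$-explicit on $\mathbb R^k$.
- Theorem 6.1 needs the number of cases to be finite. Let $(\varphi^*)'$ be the piecewise linear interpolant of $\exp$ at the integers. Then $\operatorname{dom}f$ is the closed orthant, yet $\mu$ is locally rational on a dense open set.
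- The lower bounds concern formulas valid on open sets of data. They do not exclude formulas for special normals $a$, nor fast numerical approximation.
- We leave two questions open. What happens for $J=2$, where the proofs of Propositions 3.2 and 4.2 break down? And for $J\ge5$, can a Legendre function that is real-analytic on the whole open orthant, and has this orthant as the interior of its domain, be $4$-explicit?
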